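# Lipschitz Dueling Bandits with Arbitrary Transfer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Lipschitz dueling bandits, a transfer function turns the utility difference of two arms into a winning probability. Existing guarantees require this function to be bi-Lipschitz. We allow any nondegenerate monotone transfer function, including those with vanishing slope, dead zones or jumps. We show that the minimax regret is governed by
$$\Phi(T)=\inf_r\{Tg(r)+r^{-D}\Lambda(r)\}.$$
Here $D$ is the zooming dimension, $g$ is a rescaling of the transfer function, and $\Lambda(r)$ is the least regret at which a utility difference $r$ can be detected. The bounds agree up to logarithmic factors and an arbitrarily small change in a range parameter. The best reference arm is often deliberately suboptimal. For transfer functions of degree $p$, this produces a phase transition at $p=2$. A single algorithm that is not told the transfer function has regret $\tilde O(\Phi(T)+T^{2/3})$, and the exponent $2/3$ is optimal for every $D>0$. Finally, every such transfer function, even an unknown one, permits optimization error $\tilde O(T^{-1/(D+2)})$, the rate for numerical rewards.

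## 1 Introduction

People who compare two designs or two rankings need not respond in proportion to the difference in quality. They may ignore small differences, or change their answers abruptly once a difference becomes noticeable. The learner rarely knows this response curve in advance.

Sharma, Jain, Aggarwal and Ghalme (2026) introduced *Lipschitz dueling bandits*. The utility $f$ is Lipschitz on $[0,1]^d$, and arm $x$ beats arm $y$ with probability $\rho(f(x)-f(y))$. They obtain regret $\tilde O(T^{(D+1)/(D+2)})$ for zooming dimension $D$ when $\rho$ is bi-Lipschitz with a known upper constant. They prove a matching lower bound for linear $\rho$, and leave open the case of vanishing slope or weaker identifiability.

Three difficulties appear without the bi-Lipschitz condition. A duel between two good arms may reveal almost nothing. There is no triangle inequality, so an arm that looks harmless next to the current leader may incur large regret. And if $\rho$ is unknown, the observed probabilities do not say how large the utility differences are. This raises the following question:

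*What is the optimal regret under an arbitrary monotone transfer function, and what does it cost not to know that function?*

We answer both parts with an algorithm called Offset-Anchored Ranking (OAR). It compares two candidates through a third arm, whose utility is lower by an amount chosen to make the duel most informative per unit of regret. In a continuous action space, such an arm can be found by bisection.

Two further observations handle the other difficulties. First, every monotone transfer function satisfies an approximate triangle inequality with additive error $1/\Lambda(r)$, and the algorithm can afford an error of this size. Second, a random short step along a suitable segment has, with constant probability, a utility difference proportional to its length. The geometry of the action space therefore supplies the scale needed to calibrate an unknown $\rho$.

OAR has regret $\tilde O(\Phi(T))$ when $\rho$ is known (Theorem 5.4), and we prove a corresponding lower bound for each $\rho$ (Theorem 6.1). For $2\rho(z)-1=\operatorname{sgn}(z)|z|^p$, the optimal exponent is
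$$\frac{D+p}{D+2p}\quad(p\le2),\qquad\qquad \frac{D+2}{D+2+p}\quad(p\ge2).$$
When $\rho$ is unknown, OAR pays an additive $\tilde O(T^{2/3})$ (Theorem 5.6), and no algorithm can lower this exponent (Theorem 6.3). Not knowing $\rho$ thus costs only logarithmic factors whenever $\Phi(T)\ge T^{2/3}$.

## 2 Related Work

**Dueling Bandits and Preference-Based Bandits.** Dueling bandits go back to Yue and Joachims (2009) and Yue et al. (2012). The closest work is Sharma et al. (2026), whose model and round structure we adopt. For finitely many arms, Komiyama et al. (2015) express the asymptotic regret through the opponent with the best ratio of regret to information. Our $\Lambda$ is a ratio of the same kind.

Transfer functions of degree $p$ were studied for convex objectives by Jamieson et al. (2012) and Saha et al. (2022). They obtain $\tilde O(\varepsilon^{-2p})$ queries under smoothness and strong convexity. The matching lower bound of Jamieson et al. uses a domain that shrinks with the horizon, so no substantially worse reference arm is available there. Xu et al. (2020) compare against random arms, under a condition that holds for bi-Lipschitz links. Recent work extracts first-order information from noisy comparisons (Lu et al., 2026; Chen et al., 2026). We know of no earlier characterization of Lipschitz regret for general transfer functions.

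**Lipschitz and Continuum-Armed Bandits.** Zooming rates and hidden-bump lower bounds come from Kleinberg et al. (2019) and Bubeck et al. (2011). Keeping a fixed number of top-ranked cells at each depth follows Bartlett et al. (2019). Theorem 6.3 has the two-environment form used for unknown smoothness by Locatelli and Carpentier (2018) and Hadiji (2019), with a different construction.

**Imprecise Comparisons.** Luce (1956) observed that a third alternative can separate two indistinguishable ones. Adjusting a stimulus until it reaches a target response probability is the staircase method (Dixon and Mood, 1948). Ajtai et al. (2016) study sorting when close items may be misordered.

## 3 Problem Setup and Regret Definition

Let $\mathcal X=[0,1]^d$ carry the $\ell_\infty$ norm. A duel $(x,y)$ is won by $x$ with probability $\rho(f(x)-f(y))$, independently of the past. Let $x^\star$ maximize $f$, and call $z(x)=f(x^\star)-f(x)$ the *gap* of $x$. Fix $D\in(0,d]$, $A\ge1$ and $\omega\in(0,1/4]$.

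**Assumption 3.1 (Utility).** The function $f$ belongs to the class $\mathcal F$ of 1-Lipschitz functions such that:

1. for each $r\in(0,1]$, at most $Ar^{-D}$ balls of radius $r$ suffice to cover $\{z\le r\}$;
2. $\max f-\min f\ge\omega$.

For bi-Lipschitz $\rho$, the first condition is that of Sharma et al., up to the value of $A$. If $D<d$, a volume comparison shows that it implies the second for some $\omega>0$. If $D=d$, the second is an additional assumption.

**Assumption 3.2 (Transfer function).** The function $\rho:[-1,1]\to[0,1]$ is nondecreasing, $\rho(-t)=1-\rho(t)$, and $\rho(t)>1/2$ for some $t<\omega/2$.

We use the variance-stabilizing scale
$$g(t)=\tfrac2\pi\arcsin(2\rho(t)-1),\qquad G(x,y)=g(f(x)-f(y)),$$
with $g(t)=g(1)$ for $t>1$. The function $g$ is odd and nondecreasing on $[-1,1]$, and $|g|\le1$. We call $G(x,y)$ the *score* of the duel.

### 3.1 Regret and the Price of Resolution

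Let $\Delta(x^\star,x)=\rho(z(x))-1/2$. The regret and its minimax value are
$$R(T)=\sum_{t=1}^T\big(\Delta(x^\star,x_t)+\Delta(x^\star,y_t)\big),\qquad R^\star_\rho(T)=\inf_{\rm alg}\,\sup_{f\in\mathcal F}\mathbb E R(T),$$
where the algorithm may know $\rho$. Since $\rho-\frac12=\frac12\sin(\pi g/2)$,
$$\tfrac12 g(z(x))\le\Delta(x^\star,x)\le g(z(x)).\tag{1}$$

For $0<r\le\omega$, define
$$\Lambda_\omega(r)=\inf_{0\le u\le\omega-r}\frac{g(u+r)}{\big(g(u+r)-g(u)\big)^2},\qquad H_\omega(r)=r^{-D}\Lambda_\omega(r),$$
$$\Phi_\omega(T)=\inf_{0<r\le\omega}\{Tg(r)+H_\omega(r)\}.$$
A ratio with zero denominator is infinite.

To interpret $\Lambda$, take a reference arm with gap $u+r$. Each use of it costs about $g(u+r)$. About $(g(u+r)-g(u))^{-2}$ uses distinguish an optimal arm from one with gap $r$. Direct comparison corresponds to $u=0$.

**Lemma 3.3.** *For any range $\omega$ with $g(\omega/2)>0$:*

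1. *$1\le\Lambda_\omega(r)\le\min\{1/g(r),\ \lceil\omega/r\rceil^2/g(\omega)\}$.*
2. *$\Lambda_\omega$ is nonincreasing, and $\Lambda_\omega(r/k)\le k^2\Lambda_\omega(r)$ for integers $k\ge1$.*
3. *With $C_0=\max\{16,1/g(\omega/2)\}$, all $t\ge0$ and $r\le\omega/4$ satisfy*
$$g(t+2r)\le C_0\big(g(t)+1/\Lambda_\omega(r)\big).$$
4. *$\min\{Tg(r),H_\omega(r)\}\le\Phi_\omega(T)$ for every $r\le\omega$.*

Part 3 replaces the stochastic triangle inequality. The proof is in Appendix D.

For the upper bounds, fix any $\omega_0<\omega$ with $g_0:=g(\omega_0/2)>0$. The symbols $\Lambda,H,\Phi,C_0$ without a range subscript refer to $\omega_0$. Hidden constants depend only on $d,D,A,\omega,\omega_0$ and a lower bound on $g_0$, and $\tilde O$ also hides powers of $L=\lceil\log_2T\rceil$. We may therefore assume that $T$ exceeds any such constant.

## 4 OAR: Offset-Anchored Ranking

**Landmarks.** Fix powers of two $\mu,\xi,r_1$ with
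$$\mu\le(\omega-\omega_0)/2,\qquad \xi\le\mu,\qquad r_1\le\min\{\xi,\mu\omega_0/4\}.$$
If $D<d$, take $\xi$ small enough that $(\mu/\xi)^d>3^dA\xi^{-D}$. The *landmarks* form the constant-size grid $\mathcal L=\xi\mathbb Z^d\cap\mathcal X$. Let $Q(\ell)$ be the set of landmarks within distance $\mu$ of $\ell$.

For the analysis, let $\ell_\top$ and $\ell_\bot$ be landmarks nearest to a maximizer and a minimizer of $f$. Then
$$f(\ell_\top)-f(\ell_\bot)\ge\omega_0+\mu,\qquad f(q)-f(\ell_\bot)\ge\omega_0\quad\text{for } q\in Q(\ell_\top).\tag{2}$$

**Gauges.** Round $h$ uses the parameters
$$r=r_12^{1-h},\qquad J=(d\log_2(4/r))^2,\qquad w=\frac r{8J},\qquad w'=\frac{\mu w}4 .$$
A *gauge* for the round is a pair $(v,\delta)$, with $0<\delta\le v\le1$, such that:

- **(G1)** $g(u)\le v-\delta$ and $g(u+w)\ge v+\delta$ for some $u\ge0$;
- **(G2)** some landmarks $\ell^+,\ell^-$ satisfy $G(q,\ell^-)\ge v+\delta$ for all $q\in Q(\ell^+)$.

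The first condition says that $g$ crosses the level $v$ quickly. The second says that sufficiently bad reference arms exist. The *price* of a pair $(v,\delta)$ is $v/\delta^2$.

**Subroutines.** Let $X$ be the leader selected in the previous round, and put $\gamma=L^5v$.

- $\mathrm{Est}(x,y,\sigma)$ plays $(x,y)$ exactly $\lceil8L/\sigma^2\rceil$ times. It returns $\frac2\pi\arcsin(2\hat p-1)$, where $\hat p$ is the fraction won by $x$.
- $\mathrm{Screen}(y)$ goes through $\sigma=\frac12,\frac14,\dots$ while $\sigma\ge\gamma$. It rejects as soon as $\mathrm{Est}(X,y,\sigma)>2\sigma$, and otherwise accepts. In round 1 it is switched off and accepts immediately.
- $\mathrm{Above}(x,y)$ returns true if Screen rejects $y$. Otherwise it returns false if Screen rejects $x$. If both are accepted, it returns whether $\mathrm{Est}(x,y,\delta)\ge v$.

To *bisect* a segment whose endpoints are labelled true and false, we repeatedly test the midpoint and replace the endpoint that has the same label. This does not require $f$ to be monotone on the segment.

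> **Algorithm 1 (OAR).** Activate all closed dyadic cubes of side $r_1$. For $h=1,2,\dots$:
>
> 1. Obtain a gauge, or *commit* to $(X,X)$ for the remaining time, using Rule K or Rule U below.
> 2. Let $S$ consist of the landmarks and the centers of the active cubes.
> 3. For each $x\in S$, look for a landmark $\ell$ with $\mathrm{Above}(x,\ell)$. If there is none, discard $x$. Otherwise bisect from $\ell$ (true) to $x$ (false) with the test $\mathrm{Above}(x,\cdot)$, until the endpoints are within $w$. The false endpoint is the *anchor* $y(x)$.
> 4. Sort the remaining candidates with Batcher's network. A gate on $(x,x')$ puts $x'$ first exactly when $\mathrm{Above}(x',y(x))$.
> 5. Let $X$ be the first candidate.
> 6. If $D<d$, keep the cubes whose centers are among the first $N=\lceil|\mathcal L|+3^dAr^{-D}\rceil$ candidates. If $D=d$, keep all cubes. The children of the kept cubes are the new active cubes.

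The sorting network of Batcher (1968) on $n$ inputs has depth at most $\lceil\log_2n\rceil^2$. Since $|S|\le(4/r)^d$, the depth here is at most $J$.

> **Rule K (known $\rho$).** If $h\ge2$ and $Tg(2r)\le H(2r)$, commit. Otherwise choose $[u,u+w]\subseteq[0,\omega_0]$ whose ratio is at most $2\Lambda(w)$. Define $(v,\delta)$ by $v-\delta=g(u)$ and $v+\delta=g(u+w)$.

**Calibration.** Suppose that $1/s$ is an integer. A *random $s$-step* from $\ell$ to $\ell'$ divides that segment into $1/s$ equal pieces and returns the endpoints $(y,y')$ of a uniformly random piece, in order. An *$s$-batch* has $L^2$ independent steps for each ordered pair of landmarks.

$\mathrm{Check}(v,\delta)$ passes if both of the following tests succeed.

1. Draw a $w$-batch. For each step $(y,y')$ from $\ell$ to $\ell'$, apply the test $\mathrm{Est}(\cdot,y,\delta)\ge v+2\delta$ at $\ell'$. If it holds, bisect with this test from $\ell'$ (true) to $y$ (false), until the endpoints are within $w'$. Call the true endpoint $a$. Succeed if $\mathrm{Est}(a,y',\delta)\le v-2\delta$ for at least one step.
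2. Succeed if some landmarks $\ell^+,\ell^-$ have $\mathrm{Est}(q,\ell^-,\delta)\ge v+2\delta$ for all $q\in Q(\ell^+)$.

A *grid pair* has $\delta\in\{1,\frac12,\dots\}$ and $v\in\{\delta,2\delta,\dots,1\}$.

> **Rule U (unknown $\rho$).** If $h\ge2$, draw a $(4r/\mu)$-batch and set
> $$\bar g=T^{-1/3}+\max_{(y,y')}\mathrm{Est}(y',y,T^{-1/3}).$$
> Then, for $b=1,2,4,\dots$:
>
> 1. If $h\ge2$, and either $b>T^{1/3}$ or $r^{-D}b\ge T\bar g$, commit.
> 2. Check every grid pair of price at most $b$. If one passes, return it.

Rule U uses no information about $\rho$, not even $g_0$.

## 5 Regret Analysis for OAR

Full proofs are in Appendix B. Call an $s$-step $(y,y')$ from $\ell_\bot$ to $\ell_\top$ *steep* if
$$f(y')-f(y)\ge\mu s/2\quad\text{and}\quad f(\ell_\top)-f(y)\ge\omega_0 .$$

**Lemma 5.1 (Concentration).** *With probability $1-O(T^{-3})$, every call $\mathrm{Est}(x,y,\sigma)$ begun by time $T$ differs from $G(x,y)$ by less than $\sigma$, and every batch drawn by time $T$ contains a steep step.*

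From now on we analyze a run with no such failure, continued past time $T$ if necessary. This changes the bound on expected regret by at most $O(1)$. Both rules commit within $O(L)$ rounds, so $J=O(L^2)$. Call a gauge *affordable* if its price is at most $K\Lambda(r)$, where $K$ is a sufficiently large constant times $L^4$.

**Lemma 5.2 (Screening).** *Suppose that $h\ge2$, $z(X)\le2r$, and the gauge is affordable, with price $b$. Then Screen rejects only arms with gap greater than $u+2r$, where $u$ is as in (G1). Each call to Above incurs regret $\tilde O(b)$.*

*Proof sketch.* Lemma 3.3(3) bounds the true regret of an arm by its observable loss against $X$. An expensive arm is therefore rejected after few duels.

**Lemma 5.3 (The optimal cube survives).** *Suppose that an active cube contains $x^\star$ and the round uses a gauge. Suppose also that Screen is switched off or that Lemma 5.2 applies. Then the new leader has gap at most $r$, and a kept cube contains $x^\star$. The round makes $\tilde O(r^{-D})$ calls to Above.*

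*Proof sketch.* Each gate compares the truncated gaps $\min\{z,2r\}$ with error at most $2w$. The total error of the network is at most $r/4$.

**Theorem 5.4 (Known transfer function).** *Under Assumptions 3.1 and 3.2, OAR with Rule K satisfies*
$$\mathbb ER(T)=\tilde O\big(\Phi_{\omega_0}(T)\big).$$

*Proof sketch.* A round costs $\tilde O(H(r))$, and the rule stops when committing becomes cheaper.

**Lemma 5.5 (Calibration).** *Every pair that passes Check is a gauge. Check passes whenever some $[u,u+w']\subseteq[0,\omega_0]$ satisfies*
$$g(u)\le v-3\delta,\qquad g(u+w')\ge v+3\delta.\tag{3}$$
*Some grid pair of price at most $K\Lambda(r)/2$ satisfies (3). Checking all grid pairs of price at most $b$ takes $\tilde O(b^2)$ duels.*

**Theorem 5.6 (Unknown transfer function).** *Under Assumptions 3.1 and 3.2, OAR with Rule U satisfies*
$$\mathbb ER(T)=\tilde O\big(\Phi_{\omega_0}(T)+T^{2/3}\big).$$

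*Proof sketch.* Calibration costs $\tilde O(T^{2/3})$ while $b\le T^{1/3}$. If no gauge is found by then, the inequality $\Lambda(r)\le1/g(r)$ shows that committing also costs $\tilde O(T^{2/3})$.

Preference regret can be small merely because $\rho$ is flat. The next result gives guarantees in terms of the utility itself.

**Theorem 5.7 (Optimization).** *Under Assumptions 3.1 and 3.2, a variant of OAR that does not know $\rho$ finds an arm with expected gap $\tilde O(T^{-1/(D+2)})$ in $T$ duels. If it commits earlier, it achieves*
$$\mathbb E\sum_{t\le T}\big(z(x_t)+z(y_t)\big)=\tilde O\big(T^{\frac{D+2}{D+3}}\big).$$

*Proof sketch.* A monotone function crosses a random level quickly with constant probability.

## 6 Lower Bounds

In this section $A\ge\omega^{-d}$. Full proofs are in Appendix C.

**Theorem 6.1 (Every transfer function).** *Under Assumption 3.2,*
$$R^\star_\rho(T)\ge c\,\Phi_\omega(T)-C,$$
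*where $c>0$ depends only on $d,D$, and $C$ only on $d,D,\omega,g(\omega)$.*

*Proof sketch.* Hide a bump of height $r$ in one of about $r^{-D}$ places. Whichever reference arm is used, examining one place costs regret of order $\Lambda_\omega(r)$.

**Corollary 6.2 (Minimax regret).** *Under Assumption 3.2:*

1. *If $g$ is Lipschitz on some interval $[\omega_1,\omega]$ with $\omega_1<\omega$, then $1+R^\star_\rho(T)=\tilde\Theta(\Phi_\omega(T))$, with constants depending on $\rho$.*
2. *For any $\rho$, and all but countably many admissible $\omega$,*
$$\limsup_{T\to\infty}\frac{\log(1+R^\star_\rho(T))}{\log T}=\limsup_{T\to\infty}\frac{\log\Phi_\omega(T)}{\log T}.$$

**Theorem 6.3 (The price of not knowing $\rho$).** *Let $D\in(0,d]$ and $\beta<2/3$. No algorithm that is not given $\rho$ satisfies*
$$\mathbb ER(T)\le T^{o(1)}\big(\Phi_{\omega_0}(T)+T^\beta\big)$$
*uniformly over $f\in\mathcal F$ and transfer functions with $g(\omega_0/2)\ge1/2$.*

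*Proof sketch.* We build two transfer functions with the same jump. Under the second, a hidden bump can be found quickly only with reference arms near the jump. Under the first, these arms look harmless, but a tiny undiscovered peak makes them expensive. Telling the two situations apart takes too many duels.

## 7 Examples

Corollary 6.2 gives the following minimax rates, up to logarithmic factors. Appendix D contains the calculations.

| Transfer function | $\Lambda_\omega(r)$ | Best offset $u$ | Minimax regret |
|---|---|---|---|
| Bi-Lipschitz (logistic, probit, linear) | $r^{-1}$ | $0$ | $T^{(D+1)/(D+2)}$ |
| Degree $0<p\le2$ | $r^{-p}$ | $0$ | $T^{(D+p)/(D+2p)}$ |
| Degree $p>2$ | $r^{-2}$ | constant | $T^{(D+2)/(D+2+p)}$ |
| Linear, plus a jump inside $(0,\omega)$ | $1$ | at the jump | $T^{D/(D+1)}$ |

The first row recovers the rate of Sharma et al. and proves it optimal for every bi-Lipschitz transfer function. In the last two rows, restricting the formula to $u=0$ gives a polynomially larger value. For $p>D+2$, the minimax regret is below $\sqrt T$.

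For every degree $p\ge3/2$, both exponents in Theorem 5.7 are optimal, even when $\rho$ is known.

## 8 Discussion and Future Work

On a continuous action space, the learner chooses where on the transfer function its measurements take place. The optimal regret therefore depends on the whole function, through $\Lambda$, and a flat response near zero does not prevent optimization at the usual rate.

Several limitations remain. Like the algorithm of Sharma et al., OAR is given the zooming dimension; it also uses $A$ and $\omega$. It stores its active cubes, so we do not claim their logarithmic space bound. For transfer functions that are irregular at the endpoint $\omega$, the quantities $\Phi_{\omega_0}$ and $\Phi_\omega$ can differ. Finally, Theorem 5.7 settles utility regret in the worst case over $\rho$, but a formula for each individual $\rho$ is open.

# Appendix

## A Notation

| Symbol | Meaning |
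|---|---|
| $z(x)$, $G(x,y)$ | Gap of an arm; score of a duel |
| $\Lambda,H,\Phi$ | Price of resolution; cost of a round; regret benchmark |
| $r,w,w'$ | Cube side; gauge width; calibration width |
| $(v,\delta)$ | Gauge, with price $v/\delta^2$ |
| $X$, $y(x)$ | Leader; anchor of $x$ |
| $L,J,K$ | $\lceil\log_2T\rceil$; bound on sorting depth; affordability factor |

## B Proofs for the Regret Upper Bounds

### B.1 Proof of Lemma 5.1

A duel with score $G$ has winning probability $\sin^2(\pi(1+G)/4)$. Hence two Bernoulli laws with scores $G,G'$ have Hellinger affinity
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\cos\frac{\pi(G-G')}4 .\tag{4}$$
By Jensen's inequality, their Kullback–Leibler divergence is at least $-2\ln\cos(\pi(G-G')/4)\ge(G-G')^2/2$. The Chernoff bound shows that each estimate fails with conditional probability at most $2e^{-4L}\le2T^{-4}$.

Now divide the segment from $\ell_\bot$ to $\ell_\top$ into $1/s$ pieces. Consider the pieces that precede the first division point with utility at least $f(\ell_\bot)+\mu$. By (2), their initial endpoints $y$ satisfy $f(\ell_\top)-f(y)\ge\omega_0$.

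Their increments sum to at least $\mu$, and each is at most $s$. Increments smaller than $\mu s/2$ contribute at most $\mu/2$ in total. So at least $\mu/(2s)$ pieces are steep. A batch misses all of them with probability at most $e^{-\mu L^2/2}\le T^{-4}$.

There are $O(T)$ calls and batches by time $T$, and a union bound finishes the proof. ∎

### B.2 Proof of Lemma 5.2

Since $\delta\le v$, we have $1/b\le v$. Affordability gives $1/\Lambda(r)\le Kv$. For large $T$, we also have $C_0(1+K)v\le\gamma$. Lemma 3.3(3) and (G1) therefore give
$$g(u+2r)\le\gamma.\tag{5}$$
For any arm $y$, we have $z(y)\le(f(X)-f(y))_++2r$. The same lemma gives
$$g(z(y))\le C_0\,G(X,y)_++\gamma.\tag{6}$$
In particular, $g(z(X))\le\gamma$.

If $y$ is rejected at stage $\sigma$, then $G(X,y)>\sigma\ge\gamma$. By (5), $z(y)\ge f(X)-f(y)>u+2r$.

Whenever stage $\sigma$ is executed, $G(X,y)\le6\sigma$. This is trivial at the first stage, and follows from survival of the previous stage afterwards. By (1) and (6), each duel at this stage costs $O(\sigma)$. The screen thus costs
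$$\sum_{\sigma\ge\gamma}O(L/\sigma)=O(L/\gamma)=O(Lb).$$

An accepted arm has $G(X,y)\le6\gamma$. Indeed, either $\gamma>1/2$, or the arm survived a last stage with $\sigma<2\gamma$. By (6), the final estimate in Above costs $O(\gamma L/\delta^2)=\tilde O(b)$. ∎

### B.3 Proof of Lemma 5.3

Write $\tilde z=\min\{z,2r\}$. A rejected arm has gap greater than $u+2r$. Together with (G1), this gives two implications:

- **(T)** If $\mathrm{Above}(x,y)$ is true, then $z(y)>\tilde z(x)+u$.
- **(F)** If it is false and $z(x)\le2r$, then $G(x,y)<v+\delta$, and hence $z(y)<z(x)+u+w$.

**Anchors.** The anchor of $x$ is within $w$ of a true endpoint. It either tested false or equals $x$. Therefore
$$z(y(x))>\tilde z(x)+u-w,\qquad\text{and}\qquad z(y(x))<z(x)+u+w\ \text{ if }z(x)\le2r.\tag{7}$$

**Gates.** Suppose that $\tilde z(x')<\tilde z(x)-2w$. Then $z(x')<2r$, and (7) gives $z(y(x))>z(x')+u+w$. By (F), the gate puts $x'$ first.

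Suppose instead that $\tilde z(x)<\tilde z(x')-2w$. Then $z(x)<2r$, and (7) gives $z(y(x))<\tilde z(x')+u$. By (T), the gate puts $x$ first.

So the truncated gaps leaving a gate are within $2w$ of the minimum and maximum of those entering it. Minimum and maximum are 1-Lipschitz in the supremum norm. By induction over the layers, the truncated gap of the $i$-th output is within $2wJ=r/4$ of the $i$-th smallest truncated gap among the inputs.

**The leader.** Let $c^\star$ be the center of an active cube containing $x^\star$, so that $z(c^\star)\le r/2$. Take $\ell^\pm$ from (G2). There are two cases.

- Some $q\in Q(\ell^+)$ has $z(q)\ge z(c^\star)$. Then $G(c^\star,\ell^-)\ge v+\delta$, and (F) shows that $c^\star$ is not discarded.
- No such $q$ exists. Then $z(\ell^+)<r/2$, and (F) shows that $\ell^+$ is not discarded.

In both cases some input to the network has gap at most $r/2$. Hence the first output has gap at most $3r/4$.

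**The optimal cube.** If $D=d$, all cubes are kept. Let $D<d$. At most $3^dA\xi^{-D}$ landmarks have gap at most $\xi$, whereas $|Q(\ell^+)|\ge(\mu/\xi)^d$. Thus some $q\in Q(\ell^+)$ has $z(q)>\xi\ge r$, and the first case applies.

At most $N$ candidates have gap at most $r$, because a ball of radius $r$ contains at most $3^d$ centers. Every output after position $N$ therefore has gap greater than $3r/4$. So $c^\star$ is among the first $N$.

Finally, $|S|=O(r^{-D})$. There are $O(|\mathcal L|+\log(1/w)+J)$ calls to Above per candidate. ∎

### B.4 Proof of Theorem 5.4

Rule K satisfies (G1) by construction and (G2) by (2). Its price is at most $8\Lambda(w)\le8(8J)^2\Lambda(r)$, so the gauge is affordable.

In round 1, Lemma 3.3(1) gives $\Lambda(r_1)=O(1)$. Since $1/\delta$ is at most the price, this round uses $\tilde O(1)$ duels. Lemmas 5.2 and 5.3 then apply inductively, and each later round costs $\tilde O(H(r))=\tilde O(H(2r))$.

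Such a round is executed only if $H(2r)<Tg(2r)$. In that case $H(2r)\le\Phi(T)$ by Lemma 3.3(4). At commitment, $Tg(2r)\le H(2r)$, so the remaining regret is at most $2Tg(2r)\le2\Phi(T)$. Summing over $O(L)$ rounds proves the theorem. ∎

### B.5 Proof of Lemma 5.5

**Soundness.** A successful step gives $G(a,y)>v+\delta$ and $G(a,y')<v-\delta$. Also $|f(y)-f(y')|\le w$. Hence (G1) holds with $u=(f(a)-f(y'))_+$. The second test gives (G2).

**Completeness.** Assume (3). The second test succeeds with $\ell^+=\ell_\top$ and $\ell^-=\ell_\bot$, by (2).

For the first test, take a steep step $(y,y')$. Since $f(\ell_\top)-f(y)\ge\omega_0$, the bisection starts. Its final false endpoint $a'$ has $G(a',y)<v+3\delta$, so $f(a')-f(y)<u+w'$. We also have $\|a-a'\|\le w'$ and $f(y')-f(y)\ge2w'$. Therefore $f(a)-f(y')<u$. This gives $G(a,y')\le v-3\delta$, and the step succeeds.

**A cheap grid pair.** Choose $[u,u+w']\subseteq[0,\omega_0]$ with ratio at most $2\Lambda(w')$, and let $I=g(u+w')-g(u)$. Choose a power of two $\delta\in(I/14,I/7]$. The interval $[g(u)+3\delta,\,g(u+w')-3\delta]$ contains a multiple $v$ of $\delta$. This pair satisfies (3), and
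$$v/\delta^2\le392\,\Lambda(w')\le392\,(32J/\mu)^2\Lambda(r)\le K\Lambda(r)/2 .$$

**Number of duels.** A grid pair of price at most $b$ has $\delta\ge1/b$. For each $\delta$ there are at most $b\delta$ such pairs, and each check takes $\tilde O(\delta^{-2})$ duels. The total is $\tilde O(\sum_{\delta\ge1/b}b/\delta)=\tilde O(b^2)$. ∎

### B.6 Proof of Theorem 5.6

By Lemma 5.5, every value of $b$ reached by Rule U satisfies
$$b\le K\Lambda(r).\tag{8}$$
Any returned pair is therefore an affordable gauge. Round 1, including calibration, uses $\tilde O(1)$ duels, and Lemmas 5.2 and 5.3 apply inductively.

Consider a later round, and let $s=4r/\mu\le\omega_0$. Its batch contains a steep step, and no step changes the utility by more than $s$. Thus
$$g(2r)\le\bar g\le g(s)+2T^{-1/3}.\tag{9}$$
Computing $\bar g$ and running all the checks takes $\tilde O(T^{2/3})$ duels.

If a gauge is returned at value $b$, the rest of the round costs $\tilde O(r^{-D}b)$. The algorithm did not commit, so (8) and (9) give
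$$r^{-D}b\le\min\{KH(r),\ Tg(s)+2T^{2/3}\}=\tilde O\big(\Phi(T)+T^{2/3}\big).$$
The last step uses $H(r)=O(H(s))$ and Lemma 3.3(4).

Commitment costs at most $2Tg(2r)$, and has two possible causes.

- If $b>T^{1/3}$, then $T^{1/3}<K\Lambda(r)\le4K\Lambda(2r)\le4K/g(2r)$. Hence $Tg(2r)\le4KT^{2/3}$.
- If $r^{-D}b\ge T\bar g$, then $Tg(2r)\le KH(r)=O(KH(2r))$. Lemma 3.3(4) gives $Tg(2r)=O(K\Phi(T))$.

Summing over $O(L)$ rounds proves the theorem. ∎

### B.7 Proof of Theorem 5.7

Switch Screen off in every round, and run only rounds with $r\ge1/T$. To obtain a gauge, set $\delta=w'/L$ and check $L^2$ independent uniform values $v\in[\delta,1]$. Use any pair that passes.

Let $u_i=iw'$ for $0\le i\le\lceil\omega_0/(2w')\rceil$. These points lie in $[0,\omega_0]$, and there are at most $1/w'$ of them. The values $g(u_i)$ rise from $0$ to at least $g_0$. Hence (3) holds for every $v\in[0,g_0]$ at distance at least $3\delta$ from all the $g(u_i)$.

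The excluded values have measure at most $6\delta/w'=6/L\le g_0/2$. So each round finds a gauge, except with probability $e^{-g_0L^2/2}\le T^{-4}$.

By Lemma 5.3, the rounds down to resolution $r$ take $\tilde O(r^{-D-2})$ duels and produce a leader with gap at most $r$. Using the whole horizon gives the first claim. Committing at $r\asymp T^{-1/(D+3)}$ gives the second. ∎

## C Proofs for the Regret Lower Bounds

We first give a change-of-measure bound that allows deterministic outcomes.

**Lemma C.1.** *Run an algorithm in two models with scores $G$ and $G'$. Stop it by time $T$, using a rule that may inspect the past and the next chosen pair. Suppose that, along every sequence of outcomes, the completed duels satisfy*
$$\sum_t\big(G(x_t,y_t)-G'(x_t,y_t)\big)^2\le\kappa\le1 .$$
*Then the two laws of the stopped run are within total variation distance $\sqrt\kappa$.*

*Proof.* Fix the internal randomness, so that the run is a finite decision tree. By (4), the outcome laws at a node have affinity $1-e$, where $e\le(G-G')^2/2$.

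If both subtrees have affinity at least $1-m\ge0$, then the whole tree has affinity at least $(1-e)(1-m)\ge1-e-m$. By induction, its affinity $\alpha$ is at least one minus the largest sum of $e$ along a path. Thus $\alpha\ge1-\kappa/2$, and the total variation distance is at most $\sqrt{1-\alpha^2}\le\sqrt\kappa$. Now average over the internal randomness. ∎

We say that a duel *touches* a set if either arm lies in it.

### C.1 Proof of Theorem 6.1

We prove a bound for any nondecreasing cost $\phi:[0,1]\to[0,1]$. Let $\Lambda^\phi(r)$ be $\Lambda_\omega(r)$ with its numerator replaced by $\phi(u+r)$. We claim that, for $r\le r_0:=\min\{\omega,64^{-d/D}\}$, every algorithm satisfies
$$\sup_{f\in\mathcal F}\mathbb E\sum_{t\le T}\big(\phi(z(x_t))+\phi(z(y_t))\big)\ge c_d\min\{T\phi(r),\,r^{-D}\Lambda^\phi(r)\}-1.\tag{10}$$

**Instances.** Let $\lambda=r^{1-D/d}/2$ and $P=[0,\lambda]^d$. This cube contains
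$$M=\lfloor r^{-D/d}/4\rfloor^d\ge\max\{16,\ 8^{-d}r^{-D}\}$$
disjoint open balls $U_j$ of radius $r$, with centers $m_j$. Define
$$z_0(x)=\min\{\omega,\ r+\operatorname{dist}(x,P)\},\qquad z_j(x)=\min\{z_0(x),\ \|x-m_j\|\}.$$
Outside $U_j$, we have $\|x-m_j\|\ge r+\operatorname{dist}(x,P)$, so $z_j=z_0$ there.

For $j\ge1$, the function $-z_j$ is 1-Lipschitz and has range $\omega$. To cover $\{z_j\le s\}$, consider three cases.

- If $s<r$, one ball suffices.
- If $r\le s<\omega$, the set lies in $[0,\lambda+s]^d$. It needs at most $2^d\max\{1,\lambda/s\}^d\le2^ds^{-D}$ balls.
- If $s\ge\omega$, then $\omega^{-d}$ balls cover $\mathcal X$.

Thus $-z_j\in\mathcal F$. Write $\mathbb P_j$ for the law under utility $-z_j$, including $j=0$.

**Information.** Put $k_t=\phi(z_0(x_t))+\phi(z_0(y_t))$. The scores under $\mathbb P_0$ and $\mathbb P_j$ agree unless the duel touches $U_j$.

If exactly one arm lies in $U_j$, write the value of $z_0$ at the other arm as $u+r$. Then $0\le u\le\omega-r$, and the scores differ by at most $g(u+r)-g(u)$. If both arms lie in $U_j$, the scores differ by at most $g(r)$. In either case the squared difference is at most $k_t/\Lambda^\phi(r)$.

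**Cost.** Set
$$B=\min\{T\phi(r),\ M\Lambda^\phi(r)/128\},\qquad \theta=\min\{\Lambda^\phi(r)/16,\ B/2\}.$$
We may assume $B\ge2$, since otherwise (10) is trivial for small $c_d$. Let $t_0$ be the first time at which $\sum_t k_t\ge B$. As $2\phi(r)\le k_t\le2$, we have $t_0\le T$, and the sum at $t_0$ is at most $2B$.

Let $W_j$ be the part of this sum due to duels touching $U_j$. Then $\sum_jW_j\le4B$ and $M\theta\ge8B$. So some $j$ has $\mathbb P_0(W_j\le\theta)\ge1/2$.

Stop at $t_0$, or just before a duel that would make $W_j$ exceed $\theta$. Lemma C.1 applies with $\kappa=1/16$ and gives $\mathbb P_j(W_j\le\theta)\ge1/4$. On this event, the duels avoiding $U_j$ cost at least $B-\theta\ge B/2$. The expected cost is at least $B/8$, which proves (10).

**Choice of scale.** Take $\phi=g$ and use (1). Let $r$ be the first term of $r_0,r_0/2,\dots$ with $Tg(r)\le H_\omega(r)$. Then $\Phi_\omega(T)\le2H_\omega(r)$.

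If $r=r_0$, this is bounded by a constant, by Lemma 3.3(1). Otherwise
$$Tg(2r)>H_\omega(2r)\ge2^{-D-2}H_\omega(r)\ge2^{-D-3}\Phi_\omega(T),$$
and (10) at scale $2r$ proves the theorem. ∎

### C.2 Proof of Corollary 6.2

For part 1, choose $\omega_0\in(\omega_1,\omega)$ with $g_0>0$. If $r<\omega_0-\omega_1$, a window in $[0,\omega]$ that is not contained in $[0,\omega_0]$ lies in $[\omega_1,\omega]$. Its ratio is $\Omega(r^{-2})$, whereas $\Lambda_{\omega_0}(r)=O(r^{-2})$. For larger $r$, both prices are of constant order. Hence $\Phi_\omega\asymp\Phi_{\omega_0}$, and Theorems 5.4 and 6.1 apply.

For part 2, the right-hand side is a bounded nonincreasing function of $\omega$. It therefore has at most countably many discontinuities. At any other point, let $\omega_0\uparrow\omega$ in Theorem 5.4 and combine with Theorem 6.1. ∎

### C.3 Proof of Theorem 6.3

**Transfer functions.** Fix $\beta'\in(\max\{\beta,1/3\},2/3)$, and put
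$$a=T^{-\beta'/D},\qquad \tau=\frac{\omega_0}4\,a^{1-D/d},\qquad \eta=\frac{T^{-1/3}}{24}.$$
For $t\ge0$, define
$$g_1(t)=\tfrac12\mathbf 1\{t>\tau\},\qquad g_2(t)=g_1(t)+\eta\,\mathbf 1\{t>a\},$$
and extend both as odd functions. Both are at least $1/2$ at $\omega_0/2$. A window starting at $\tau$ has ratio at most $4$. Taking $r=\tau$ and $r=a$ respectively gives
$$\Phi^{(1)}_{\omega_0}(T)\le4\tau^{-D}=O\big(T^{\beta'(1-D/d)}\big),\qquad \Phi^{(2)}_{\omega_0}(T)\le4T^{\beta'}.\tag{11}$$

The cube $P=[0,2\tau]^d$ contains $M=\lfloor\tau/(3a)\rfloor^d\asymp T^{\beta'}$ disjoint open balls $U_j$ of radius $3a$, with centers $m_j$. For large $T$, we have $3a\le\tau$ and $\max\{64,T^{1/3}\}\le M\le T^{2/3}$.

We show that every algorithm has worst-case regret at least $M/256$ under $g_1$, or at least $T^{2/3}/256$ under $g_2$. By (11), either alternative contradicts the proposed guarantee.

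**A reference model.** For $0<e<\tau$, let $\psi_e$ interpolate linearly between
$$\psi_e(0)=0,\qquad\psi_e(2\tau)=e,\qquad\psi_e(3\tau)=\tau,$$
and extend it by $\psi_e(t+3\tau)=\psi_e(t)+\tau$. This function is strictly increasing and 1-Lipschitz, and $t/3-\tau\le\psi_e(t)\le t/2$. If $e\ge2\tau/3$, then also $\psi_e(t)\ge t/3$. Since $\tau\le1/16$, we have $\psi_e(1)\ge1/4\ge\omega$.

Moreover, $\psi_e(t')-\psi_e(t)>\tau$ holds exactly when $t'-t>3\tau$. So the utility $-\psi_e(\|x\|)$ with transfer function $g_1$ generates the same observations for every $e$. Call their law $\mathbb P_0$.

A duel is *outer* if at least one arm lies outside $P$. Let $V$ be the number of outer duels.

**Case 1: $\mathbb P_0(V>M/16)\ge1/2$.** For $\zeta=\tau10^{-k}$ with $k\ge1$, define
$$f^\zeta(x)=\max\big\{-\psi_{\tau-\zeta}(\|x\|),\ \ \zeta-\|x-(2\zeta,\dots,2\zeta)\|\big\}.$$
Its maximum is $\zeta$. Its set $\{z\le s\}$ lies in the union of $[0,3s]^d$ and one ball of radius $s$. So $2^d+1\le A$ balls cover it, and $f^\zeta\in\mathcal F$.

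The second term exceeds the first only if $\big|\|x\|-2\zeta\big|<\zeta+\|x\|/2$. This describes the shell $2\zeta/3<\|x\|<6\zeta$. These infinitely many shells are disjoint, and a run touches at most $2T$ of them. We can therefore choose one that is touched with $\mathbb P_0$-probability at most $1/4$.

Until that shell is touched, the model $(f^\zeta,g_1)$ agrees with $\mathbb P_0$. Hence $V>M/16$ has probability at least $1/4$ in this model. Every arm outside $P$ has gap greater than $\zeta+(\tau-\zeta)=\tau$, so each outer duel costs at least $1/4$, by (1). The expected regret is at least $M/256$.

**Case 2: $\mathbb P_0(V\le M/16)>1/2$.** Define
$$f_j(x)=\max\{-\psi_a(\|x\|),\ \ 2a-\|x-m_j\|\}.$$
Outside $U_j$, we have $\|x-m_j\|\ge3a+\operatorname{dist}(x,P)$ and $\psi_a(\|x\|)\le a+\operatorname{dist}(x,P)$. So $f_j(x)=-\psi_a(\|x\|)$ there, and the gap is at least $2a$.

For $s<2a$, the set $\{z\le s\}$ is one ball. For $s\ge2a$, it lies in $[0,3(s+\tau)]^d$ and needs at most $4^d\max\{1,\tau/s\}^d\le4^ds^{-D}$ balls. Hence $f_j\in\mathcal F$.

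Let $\mathbb P_j$ be the law under $(f_j,g_2)$. Its scores compare with those of $\mathbb P_0$ as follows.

- On duels inside $P$ that avoid $U_j$, they agree, since utility differences are at most $a$.
- On other duels inside $P$, they differ by at most $\eta$, since utility differences are at most $3a\le\tau$.
- On outer duels that avoid $U_j$, they differ by at most $\eta$, since $|g_2-g_1|\le\eta$.

Let $E_j$ be the event that $V\le M/16$, no outer duel touches $U_j$, and at most $32T/M$ duels touch $U_j$. When $V\le M/16$, each of the last two conditions fails for at most $M/16$ indices. So some $j$ has $\mathbb P_0(E_j)\ge7/16$.

Stop just before the first duel that would violate $E_j$. The squared score differences then sum to at most
$$\eta^2(M/16+32T/M)\le33/576<1/16 .$$
Lemma C.1 gives $\mathbb P_j(E_j)\ge3/16$. On $E_j$, at least $T/2$ duels avoid $U_j$, and each costs at least $\eta$, by (1). The expected regret is at least $3\eta T/32=T^{2/3}/256$. ∎

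## D Properties of Transfer Functions

### D.1 Proof of Lemma 3.3

**Part 1.** The increment on a window is at most $g(u+r)\le1$, so its ratio is at least $1/g(u+r)\ge1$. Taking $u=0$ gives the upper bound $1/g(r)$. For the other bound, cover $[0,\omega]$ by $n=\lceil\omega/r\rceil$ windows inside it. One has increment at least $g(\omega)/n$, and its numerator is at most $g(\omega)$.

**Part 2.** Let $r'\ge r$ and take a window $[u,u+r]$. If $u+r\ge r'$, extending it leftwards to length $r'$ does not increase its ratio. Otherwise $[0,r']$ has ratio $1/g(r')\le1/g(u+r)$, which is again no larger. This proves monotonicity.

Next, split a window into $k$ equal pieces. One piece has at least $1/k$ of the increment and no larger numerator.

**Part 3.** If $t+2r>\omega$, then $t>\omega/2$, and $g(t+2r)\le1\le g(t)/g(\omega/2)$. If $g(t+2r)\le2g(t)$, there is nothing to prove. In the remaining case, the window $[t,t+2r]$ has increment greater than $g(t+2r)/2$. Hence
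$$g(t+2r)\le4/\Lambda_\omega(2r)\le16/\Lambda_\omega(r).$$

**Part 4.** For $s\ge r$, we have $Tg(s)\ge Tg(r)$. For $s\le r$, we have $H_\omega(s)\ge H_\omega(r)$. Take the infimum of $Tg(s)+H_\omega(s)$ over $s$. ∎

### D.2 Calculations for Section 7

For degree $p$, we have $g(t)=\frac2\pi\arcsin(t^p)$. For $0<r\le t\le\omega$, this gives $g(t)\asymp t^p$ and $g(t)-g(t-r)\asymp rt^{p-1}$. Therefore
$$\Lambda_\omega(r)\asymp\inf_{r\le t\le\omega}t^{2-p}r^{-2}\asymp r^{-\min\{p,2\}}.$$
Balancing $Tr^p$ against $r^{-D-\min\{p,2\}}$ gives the two middle rows of the table.

A bi-Lipschitz $\rho$ is bounded away from $1$ on $[0,\omega]$, so the same estimates hold with $p=1$. With a jump of fixed size, a window containing the jump has bounded ratio. Balancing $Tr$ against $r^{-D}$ then gives the last row.

Finally, take $\phi(t)=t$ and $p\ge3/2$. Then
$$\Lambda^\phi(r)\asymp\inf_{r\le t\le\omega}t^{3-2p}r^{-2}\asymp r^{-2}.$$
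Inequality (10) at $r=T^{-1/(D+3)}$ gives utility regret $\Omega(T^{(D+2)/(D+3)})$. An expected optimization error of $O(T^{-\kappa})$ would give utility regret $O(T^{1/(1+\kappa)})$, by exploring and then committing. Hence $\kappa\le1/(D+2)$, and both exponents in Theorem 5.7 are optimal. ∎
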